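# Identifying a Probabilistic Boolean Threshold Network With General Coefficients and Exponentially Many Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A node of a probabilistic Boolean threshold network (PBTN) is updated by a function drawn at random from a list of $m$ threshold functions. This paper asks when the list can be recovered exactly if the coefficients are general. We consider functions with $K$ inputs, coefficients in $[-1,1]$, and thresholds of order at most $\sqrt K$, all subject to independent perturbations of any fixed positive width. It is shown that the critical number of functions is $2^{K/2+o(K)}$. If $m\le 2^{(1/2-\varepsilon)K}$, then with probability $1-2^{-\Omega(K)}$ the frequencies of outcomes determine all functions and selection probabilities, even among competing lists of unlimited length. If $m\ge K^22^{K/2}$ and the functions share their inputs, uniqueness fails with probability $1-2^{-\Omega(K)}$. Below the critical number, a linear program identifies a node of an $n$-node network from $O(\log n)$ samples in $O(n\log n)$ time when the other parameters are fixed. It is also shown that, without frequencies, almost all pairs are identifiable but almost no random triplets are.**

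***Index Terms*—Identifiability, network inference, probabilistic Boolean networks (PBNs), smoothed analysis, threshold functions.**

## I. INTRODUCTION

The rules that govern a gene or a neuron can seldom be observed directly, and have to be inferred from changes of state. The *Boolean network* (BN) [1] is a basic model for this task, and threshold functions [2] are its natural update rules when regulators act by weighted excitation and inhibition. A BN with $n$ nodes and bounded indegree is determined by $O(\log n)$ random state transitions [3]. In a *probabilistic BN* (PBN) [4], each node has several rules and uses a randomly selected one at every step. Since the selection is hidden, different networks may generate the same data.

Cheng *et al.* [5] studied exact identification of PBNs, mainly for pairs of AND/OR functions. Melkman *et al.* [6] introduced *probabilistic Boolean threshold networks* (PBTNs) and found many identifiable classes with unit coefficients. For general coefficients they obtained a sufficient condition for pairs. They left two problems open: to understand general coefficients, and to avoid enumerating all combinations of functions. Akutsu and Melkman [7] then used the frequencies of outcomes. They proved identifiability for up to three functions per node under an additional assumption, showed that it can fail for four, and gave an efficient algorithm for a class of threshold functions.

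Related uniqueness results are known for continuous inputs. They concern networks with one hidden layer [8] and mixtures of linear classifiers with Gaussian inputs [9], for which computational lower bounds are also known [10]. Akiyama and Suzuki [11] recovered orthogonal ReLU units by convex optimization. With continuous inputs, the hyperplane of a threshold function is visible as a discontinuity. With Boolean inputs it is not, and two threshold functions can differ at a single assignment. The learning algorithms of [12] and [13] apply to Boolean inputs, but they approximate a combination of threshold functions and do not identify its constituents.

In this paper, we treat both problems of [6] in the framework of smoothed analysis [14]. The parameters of each function are chosen by an adversary, within stated ranges, and then slightly perturbed. We show that a node with up to $2^{(1/2-\varepsilon)K}$ functions of $K$ inputs is almost always identifiable from frequencies, and that the exponent $1/2$ is optimal. The obstruction is the one found for two variables in [6, Lemma 23]: two functions exchange their values at one assignment. We also give an identification algorithm whose running time has no exponential dependence on the number of functions, and we examine what remains possible without frequencies.

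Our proof uses dual certificates, a standard tool of sparse recovery [15], [16] that was applied to neural networks in [11]. One lemma adapts the moment method used for random number partitioning [17]. The main new ingredient is a certificate that distinguishes a threshold function from its nearest neighbors in the presence of exponentially many other functions.

## II. PROBABILISTIC BOOLEAN THRESHOLD NETWORK

Boolean values are written as $-1$ and $1$. Let $\mathcal T$ be the set of functions
$$g(x)=\operatorname{sgn}(u\cdot x-\vartheta),\qquad x\in\{-1,1\}^n,$$
where $u\in\mathbb R^n$ has at most $K$ nonzero entries and $u\cdot x\ne\vartheta$ for all $x$. Integer coefficients give the same set, and $\mathcal T$ is closed under negation. As in [5]–[7], nodes select their functions independently, so we consider one node at a time.

*Definition 1:* A node consists of a list $F=(f_1,\dots,f_m)$ of members of $\mathcal T$ and positive selection probabilities $c_1,\dots,c_m$ with sum 1. A *sample* is a pair $(x,y)$, where $x$ is uniform and $y=f_j(x)$ with probability $c_j$. The *response* of the node is $p=\sum_jc_jf_j$.

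Thus $p(x)$ is the mean of $y$ given $x$, and knowing $p$ is the same as knowing the distribution of the samples.

*Definition 2:* $F$ is *identifiable from frequencies* if the $f_j$ are distinct and, for every choice of selection probabilities, the only probability distribution $\nu$ on $\mathcal T$ with $\sum_g\nu_gg=p$ is given by $\nu_{f_j}=c_j$.

The competing distribution may involve any number of functions, with any coefficients and any sets of at most $K$ inputs.

*Example 3:* Let $f_1=x_1$ and $f_2=x_2$. If they exchange their values at $(x_1,x_2)=(1,-1)$, they become $x_1\wedge x_2$ and $x_1\vee x_2$. Their sum is unchanged, so $(f_1,f_2)$ is not identifiable.

## III. PERTURBATION MODEL

Example 3 shows that some lists must be excluded. To measure how rare they are, fix constants $\sigma\in(0,2]$ and $B\ge1$.

*Definition 4:* A *perturbed form* is $\ell(x)=\sum_{k\in S}w_kx_k-\theta$, where $S$ is a set of $K$ inputs and the parameters are independent, with:

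1) each $w_k$ uniform on an interval of length $\sigma$ in $[-1,1]$;
2) $\theta$ uniform on an interval of length $\sigma$ in $[-B\sqrt K,B\sqrt K]$.

A *perturbed list* consists of $f_j=\operatorname{sgn}\ell_j$ for independent perturbed forms $\ell_1,\dots,\ell_m$. The input sets $S_j$ and all intervals are arbitrary. We put $U=\bigcup_jS_j$.

*Example 5:* Intervals centered at 0 give purely random functions. The intervals $[1-\sigma,1]$ give perturbations of functions with unit coefficients, and these lists are admissible in the sense of [6]. All $m$ functions may even be perturbations of one majority function. The bound on $\theta$ excludes almost constant functions such as AND and OR.

Throughout, $\varepsilon\in(0,1/2)$ is fixed and $K$ is sufficiently large. Implied constants depend only on $\sigma$, $B$, and $\varepsilon$.

## IV. PBTNS WITH GENERAL COEFFICIENTS

### A. Lists Below the Critical Size

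The following is our main result.

*Theorem 6:* If $m\le2^{(1/2-\varepsilon)K}$, then a perturbed list is identifiable from frequencies with probability $1-2^{-\Omega(K)}$.

It follows from a quantitative statement, which is proved in the Appendix. Write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ and $\|f\|^2=\langle f,f\rangle$, and put
$$\gamma=2^{-(1/2+\varepsilon/4)K},\qquad W=2^{(1-\varepsilon/4)K}.$$

*Theorem 7:* If $m\le2^{(1/2-\varepsilon)K}$, a perturbed list has the following property with probability $1-2^{-\Omega(K)}$. For every $\xi\in\{-1,1\}^m$, there is a multilinear polynomial $\Phi$ of degree at most $K$ in the variables of $U$ such that:

1) $\langle\Phi,f_j\rangle=\xi_j$ for all $j$;
2) $\langle\Phi,g\rangle\le1-\gamma$ for all $g\in\mathcal T\setminus\{\xi_1f_1,\dots,\xi_mf_m\}$;
3) the absolute values of the coefficients of $\Phi$ sum to at most $W$.

*Proof of Theorem 6:* Since 1) can be met for every $\xi$, the $f_j$ are linearly independent. Suppose that $\sum_g\nu_gg=p$, and take $\xi=(1,\dots,1)$. Then $\sum_g\nu_g\langle\Phi,g\rangle=1$, so by 2) the distribution $\nu$ is supported on $F$. Linear independence gives $\nu_{f_j}=c_j$. ■

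The idea behind Theorem 7 is to test for $f_j$ with a truncated version $\phi_j$ of $f_j/\sqrt{|\ell_j|}$. If a nearby threshold function $g$ replaces $f_i$, the correlation with $\phi_i$ falls by about $\|f_i-g\|$, rather than by its square. The correlation with any other $\phi_j$ typically changes by only about $2^{-K/2}\|f_i-g\|$. The first effect dominates while $m$ is well below $2^{K/2}$.

The freedom to choose $\xi$ gives a statement about neural networks with one hidden layer of threshold units.

*Corollary 8:* Suppose that $F$ has the property in Theorem 7, and let $q=\sum_jd_jf_j$ with nonzero real $d_j$. Every representation $q=\sum_{g\in\mathcal T}\nu_gg$ with $\nu_g\ge0$ satisfies $\sum_g\nu_g\ge\sum_j|d_j|$. Equality holds only if $\nu$ gives weight $|d_j|$ to $\operatorname{sgn}(d_j)f_j$ for each $j$.

*Proof:* Take the inner product with the polynomial $\Phi$ for $\xi_j=\operatorname{sgn}d_j$, and use linear independence. ■

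Hence the hidden units can be recovered from the values of $q$ by minimizing the total output weight.

### B. Lists Above the Critical Size

The next theorem, also proved in the Appendix, shows that the exponent in Theorem 6 cannot be increased.

*Theorem 9:* Suppose that $S_1=\dots=S_m$ and $m\ge K^22^{K/2}$. With probability $1-2^{-\Omega(K)}$, there are $i\ne j$ and $g,g'\in\mathcal T$ such that
$$f_i+f_j=g+g',\qquad g\notin\{f_i,f_j\}.$$

Whatever the selection probabilities are, we can then move mass $\min(c_i,c_j)$ from each of $f_i,f_j$ to each of $g,g'$. This changes the node but not its response.

## V. IDENTIFICATION UNDER FIM

The full information model (FIM) of [5] and [6] reveals only the sets $F(x)=\{f_1(x),\dots,f_m(x)\}$. Two sets of functions $F,G$ are *FIM-distinguishable* if $F(x)\neq G(x)$ for some $x$. For random functions, identification in this model ends at pairs.

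*Theorem 10:* Let $F$ be a perturbed list, regarded as a set.

1) If $m=2$, then with probability $1-2^{-\Omega(K)}$, $F$ is FIM-distinguishable from every other set of at most two members of $\mathcal T$.
2) Let $m\ge3$ be fixed, let the input sets coincide, and let all intervals be centered at 0. With probability $1-o(1)$, some other set of at most $m$ members of $\mathcal T$ is not FIM-distinguishable from $F$.

Part 1) follows from Theorem 6, because $\{f_1(x),f_2(x)\}=\{g_1(x),g_2(x)\}$ for all $x$ implies $f_1+f_2=g_1+g_2$. Part 2) is proved in the Appendix.

## VI. SAMPLE COMPLEXITY AND ALGORITHM

For a set $R$ of variables, let $x^R=\prod_{k\in R}x_k$, and let $\tilde p(R)$ be the average of $yx^R$ over the samples. Given $K$ and an accuracy $\zeta$, put $\eta=\zeta2^{-3K/2}/6$ and proceed as follows.

1) Compute $\tilde U=\{k:|\tilde p(\{k\})|>\eta\}$.
2) By linear programming, find a distribution $\nu$ on the members of $\mathcal T$ with inputs in $\tilde U$ such that $|\sum_g\nu_g\langle g,x^R\rangle-\tilde p(R)|\le\eta$ for all $R\subseteq\tilde U$ with $|R|\le K$.
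3) Output the functions $g$ with $\nu_g>\zeta$, together with these $\nu_g$.

*Theorem 11:* Let $m\le2^{(1/2-\varepsilon)K}$, and let selection probabilities $c_j\ge3\zeta$ be fixed before the perturbation. With probability $1-2^{-\Omega(K)}$ over the perturbation, the following holds for every $\alpha>0$. From
$$N=O\big(8^K\zeta^{-2}(K+\alpha)\log n\big)$$
samples, with probability at least $1-n^{-\alpha}$, the algorithm outputs exactly $f_1,\dots,f_m$, estimates the $c_j$ with total error at most $\zeta$, and runs in time $O((n+2^{O(K^2)})N)$.

The proof is given in the Appendix. The algorithm is not told $m$, the input sets, or the intervals. By comparison, the sample bound in [6, Th. 28] contains the factor $2^{2mK}$, and exhaustive search examines $\binom nK^m$ choices of input sets.

## VII. CONCLUSION

We have shown that frequencies identify a perturbed PBTN node with up to $2^{K/2-o(K)}$ functions, and that this exponent is optimal. The results are asymptotic in $K$, and the constants in the proofs are large. Three questions remain open: whether the critical size can be located within a polynomial factor, whether $2^{O(K^2)}$ in the running time can be replaced by $2^{O(K)}$, and what the critical size is for thresholds of order $K$.

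## APPENDIX

### Notation

The symbols $\mathbb P_x,\mathbb E_x$ refer to the assignment $x$, and $\mathbf P,\mathbf E$ to the perturbation. We put $w_k=0$ for $k\notin S$, and write $\hat\psi(s)=\int\psi(t)e^{-\mathrm ist}dt$. The characteristic function of each $w_k$ is bounded in modulus by
$$\omega(s)=\min\{1,\,2/(\sigma|s|)\}.$$

Fix a smooth probability density $\kappa\le2$ supported in $[0,1]$, with $\kappa\ge1$ on $[1/4,3/4]$. Let $\kappa_I$ be the density obtained by rescaling it to an interval $I$.

Let $t_0$ be the least power of 2 that is at least $2^{-(1-\varepsilon/2)K}$. A *scale* is a power of 2 in $[t_0,1]$. Let $\delta$ be the largest scale not exceeding $K^{-12}$, and put
$$\Delta=\sqrt{\delta/K}=\Theta(K^{-6.5}),\qquad L=\lceil\log_2^2K\rceil.$$

We use the following facts.

**(F1)** For fixed $x$, the density of $\ell(x)$ is $O(1)$. If $x$ and $x'$ differ on $S$, the joint density of $\ell(x),\ell(x')$ is $O(1)$. To see this, condition on everything except $\theta$ and one $w_k$ with $x_k\ne x'_k$.

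**(F2)** There are at most $2^{K^2}$ threshold functions on $K$ given variables, and their VC dimension is $K+1$ [2]. By [18], some $2^{O(K\log K)}$ of them approximate all of them to within $K^{-11}$ in $\|\cdot\|$.

**(F3)** If $|s_1|,\dots,|s_r|\ge K$, then at most a fraction $r^{-1/2}$ of the vectors $z\in\{-1,1\}^r$ satisfy $|z\cdot s|<K$ [19]. A subspace of codimension $q$ contains at most a fraction $2^{-q}$ of these vectors [20].

**(F4)** Let $a_1,\dots,a_K\in\mathbb R^2$, and suppose that for every unit vector $e$ at least $K/8$ of them satisfy $|e\cdot a_k|\ge1$. Then $\sum_kx_ka_k$ lies in any given unit disk with probability $O(1/K)$ [21].

### Lemmas on Perturbed Forms

*Lemma 12:* Fix a constant $\lambda\in(0,1)$, a function $H:\{-1,1\}^n\to[-1,1]$, and an interval $I$ with $|I|\ge2^{-(1-\lambda)K}$. With probability at least $1-2^{-3K}$,
$$\mathbb E_x[H\kappa_I(\ell)]=\frac1{2\pi}\int_{-K}^K\hat\kappa_I(s)\,\mathbb E_x[He^{\mathrm is\ell}]\,ds\pm2^{-\Omega(K)}.\tag{1}$$

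*Proof:* By Fourier inversion, the left side equals the same integral over $\mathbb R$. Put $T=2^{(1-\lambda/2)K}$. Since $\hat\kappa$ decays faster than every power, the range $|s|>T$ contributes $O(2^{-K})$. Let $Z$ be the contribution of $Q=\{s:K\le|s|\le T\}$, which is real. For an even constant $r$, expand $Z^r$ using $r$ independent assignments and average over the coefficients. This gives
$$\mathbf EZ^r\le\int_{Q^r}\Big(2^{-r}\sum_{z\in\{-1,1\}^r}\omega(z\cdot s)\Big)^Kds.$$

For $s\in Q^r$, let $q$ be the codimension of the span of $\{z:|z\cdot s|<K\}$. By (F3), these $z$ form a fraction at most $\pi_q=\min(2^{-q},r^{-1/2})$. All other $z$ have $\omega(z\cdot s)=O(1/K)$, so the integrand is $O(\pi_q^K)$.

The points $s$ with a given $q$ have volume $O(K^rT^q)$. Indeed, choose $r-q$ independent vectors $z$ with $|z\cdot s|<K$, and complete them by $q$ coordinate vectors to a nonsingular integer matrix. There are $O(1)$ such matrices, and each maps its points $s$ into a box of volume $(2K)^{r-q}(2T)^q$.

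Choose $r$ with $\sqrt r\ge2^{5+10/\lambda}$. Then $T^q\pi_q^K\le2^{-5K}$ for every $q$: use $\pi_q\le2^{-q}$ if $q\ge10/\lambda$, and $\pi_q\le r^{-1/2}$ otherwise. Hence $\mathbf P(|Z|>2^{-K/r})=O(K^r2^{-4K})$. ■

For a constant $\rho$, call a vector $u$ *aligned* with $\ell$ if there is a real $a$ such that $|w_k-au_k|<2\rho$ for all but at most $K/8$ indices $k\in S$.

*Lemma 13:* There is a constant $\rho\in(0,1/10)$ for which each of the following holds with probability at least $1-2^{-3K}$.

1) All but at most $K/16$ indices $k\in S$ satisfy $|w_k|\ge2\rho$.
2) For every $s$ with $1\le|s|\le K^{50}$, all but at most $K/16$ indices $k\in S$ satisfy $\operatorname{dist}(sw_k,\pi\mathbb Z)\ge\rho$.
3) For two independent perturbed forms, no vector with at most $K$ nonzero entries is aligned with both.

*Proof:* For fixed $|s|\ge1$, the events $|w_k|<2\rho$ and $\operatorname{dist}(sw_k,\pi\mathbb Z)<2\rho$ have probability $O(\rho)$. Either one occurs for more than $K/16$ indices with probability at most $2^KO(\rho)^{K/16}$, which is below $2^{-5K}$ for small $\rho$. This gives 1), and a union bound over a grid of step $\rho$ gives 2).

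For 3), assume that both coefficient vectors $w,w'$ satisfy 1), and that $u$ is aligned with both, with factors $a,a'$. By symmetry let $|a'|\le|a|$. Each approximation holds on at least $13K/16$ indices in the support of $u$, and $a\ne0$. Thus $|w'_k-(a'/a)w_k|<4\rho$ on at least $K/2$ common inputs. Rounding $a'/a$ to a grid of step $\rho$ bounds the probability of this by $O(1/\rho)2^KO(\rho)^{K/2}$. ■

Call $Y=v\cdot x+v_0$ *transversal* to $\ell$ if $v\cdot w=0$, $|v|^2+v_0^2=1$, and $v$ has at most $2K$ nonzero entries.

*Lemma 14:* Let $I\subseteq[-2,2]$ be as in Lemma 12. With probability at least $1-2^{-2K}$, we have $\mathbb E_x\kappa_I(\ell)=\Theta(K^{-1/2})$ and, uniformly over transversal $Y$ and $d\le4$,
$$\frac{\mathbb E_x[Y^d\kappa_I(\ell)]}{\mathbb E_x\kappa_I(\ell)}=\mathbb E_xY^d+o(1).$$

*Proof:* Assume parts 1) and 2) of Lemma 13, so that $|w|^2=\Theta(K)$. Assume also (1) for all $H=x^R$ with $R\subseteq S$ and $|R|\le4$. If $R\not\subseteq S$, both expectations in (1) vanish. The absolute coefficients of $Y^d$ sum to at most $(2K+1)^2$, so (1) holds for $H=Y^d$.

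For $K^{-0.4}\le|s|\le K$ and $|R|\le4$, Lemma 13 gives
$$|\mathbb E_x[x^Re^{\mathrm is\ell}]|\le\prod_{k\in S\setminus R}|\cos sw_k|\le e^{-\Omega(K^{0.2})},$$
so this range is negligible. For $|s|\le K^{-0.4}$ and complex $z$ with $|z|=1$,
$$\mathbb E_xe^{zY+\mathrm is\ell}=\mathbb E_xe^{zY}\;\mathbb E_xe^{\mathrm is\ell}\prod_{k\in S}(1+\mathrm ib_k),\qquad b_k=\tan(sw_k)\tanh(zv_k).$$
Here $b_k=szw_kv_k+O(|s|^3|v_k|+|s||v_k|^3)$. Since $v\cdot w=0$, both $\sum b_k$ and $\sum|b_k|^2$ are $O(K^{-0.4})$. The product is therefore $1+O(K^{-0.4})$, and Cauchy's formula in $z$ gives
$$\mathbb E_x[Y^de^{\mathrm is\ell}]=\mathbb E_x[e^{\mathrm is\ell}]\big(\mathbb E_xY^d+O(K^{-0.4})\big).$$
In the same range, $\hat\kappa_I(s)\mathbb E_xe^{\mathrm is\ell}=e^{-\mathrm is\theta-s^2|w|^2/2}(1+O(K^{-0.4}))$. Integration yields, for $0\le d\le4$,
$$\mathbb E_x[Y^d\kappa_I(\ell)]=\frac{e^{-\theta^2/(2|w|^2)}}{\sqrt{2\pi}\,|w|}\,\mathbb E_xY^d+O(K^{-0.9}).$$
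The fraction is $\Theta(K^{-1/2})$ because $|\theta|\le B\sqrt K$. ■

Call $\ell$ *regular* if it satisfies parts 1) and 2) of Lemma 13, and the conclusion of Lemma 14 for $[0,t]$, $[-t,0]$, and $[-2t,2t]$ at every scale $t$. This fails with probability $O(K2^{-2K})$. The intervals $[-2t,2t]$ show that a regular form satisfies
$$\mathbb P_x(|\ell|\le t)=O(t/\sqrt K)\qquad(t_0\le t\le1).\tag{2}$$

Given $g=\operatorname{sgn}(u\cdot x-\vartheta)\in\mathcal T$, project $u$ on $w$ to write
$$u\cdot x-\vartheta=a\ell+bY,$$
with $b\ge0$ and $Y$ transversal. The *tilt* of this representation relative to $\ell$ is $\tau=b/a$ if $a>0$, and $\tau=\infty$ otherwise.

*Lemma 15:* Let $\ell$ be regular, and let $D=\{x:g(x)\ne\operatorname{sgn}\ell(x)\}$. Then $|\ell|\le2\sqrt K\tau$ on $D$. Moreover, for every scale $t\le\tau/8$,
$$\mathbb P_x(x\in D,\ |\ell|\le t)=\Omega(t/\sqrt K).$$
In particular, $\mathbb P_x(D)\le2^{-K}$ implies $\tau<8t_0$.

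*Proof:* The first claim follows from $|Y|\le2\sqrt K$. For the second, suppose that $v_0\le0$; the other case is symmetric, using $[-t,0]$. Under the probability measure proportional to $\kappa_{[0,t]}(\ell)$, regularity gives
$$EY\le o(1),\qquad EY^2=1+o(1),\qquad EY^4\le3+o(1).$$
By Hölder's inequality $E|Y|\ge0.57$, so $E\max(-Y,0)\ge0.28$. By the Cauchy–Schwarz inequality, the event $Y<-1/8$ has measure at least $1/50$. Since $\kappa_{[0,t]}\le2/t$, it follows that
$$\mathbb P_x(0<\ell<t,\ Y<-1/8)=\Omega(t/\sqrt K).$$
These points satisfy $a\ell+bY\le0$, so they belong to $D$. The last claim follows by taking $t=t_0$. ■

### Lemmas on Test Functions

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define
$$\psi_0(t)=\frac{\operatorname{sgn}(t)\,\chi(t/\delta)}{\sqrt{\max(|t|,t_0)}},\qquad
\psi(t)=\psi_0(t)-\frac1{2\pi}\int\chi(s/K)\hat\psi_0(s)e^{\mathrm ist}ds.$$
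The *test function* of $\ell$ is $\phi(x)=\psi(\ell(x))$. Note that $\psi$ is real and $\hat\psi$ vanishes on $[-K,K]$. As $\psi_0$ is odd, $|\hat\psi_0(s)|=O(|s|\delta^{3/2})$. Hence
$$\sup|\psi-\psi_0|=O(K^{-16}),\qquad\int\psi^2\le\int\psi_0^2=O(K).\tag{3}$$
For $d=1,2$ we have the pointwise bound
$$|\psi_0|^d\le O(1)\sum_{\text{scales }t\le2\delta}t^{1-d/2}\kappa_{[-2t,2t]}.\tag{4}$$
If $\ell$ is regular, then (3), (4), and $\mathbb P_x(0<\ell<\delta)=\Omega(\delta/\sqrt K)$ give
$$\langle\phi,\operatorname{sgn}\ell\rangle=\Theta(\Delta),\qquad\|\phi\|=O(K^{1/4}).\tag{5}$$

*Lemma 16:* For every fixed real function $h$, $\ \mathbf E\langle\phi,h\rangle^2=O(K2^{-K})\|h\|^2$.

*Proof:* By averaging out the other variables, we may assume that $h$ is a function on $\{-1,1\}^S$. We may also truncate $\hat\psi$ to a bounded symmetric interval, since (F1) permits passage to the $L^2$ limit. Put $\Gamma(x,x')=\mathbf E[\phi(x)\phi(x')]$. Fourier inversion gives, for each $x$,
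$$\sum_{x'}|\Gamma(x,x')|\le\iint|\hat\psi(s)\hat\psi(s')|\,\big(\omega(s+s')+\omega(s-s')\big)^K\,ds\,ds'.$$
Only $|s|,|s'|\ge K$ contribute. One of the two values of $\omega$ is $\omega(|s|-|s'|)$. The other is no larger, and is at most $1/(\sigma K)$. The $K$th power is therefore at most $4e^{1/\sigma}\omega(|s|-|s'|)^2$. Since $\omega^2$ is integrable, the double integral is $O(\int|\hat\psi|^2)=O(K)$. Consequently,
$$\mathbf E\langle\phi,h\rangle^2=4^{-K}\sum_{x,x'}h(x)h(x')\Gamma(x,x')\le O(K)\,4^{-K}\sum_xh(x)^2.\qquad■$$

The next bound is weaker, but it applies to functions chosen after the perturbation.

*Lemma 17:* Let $\ell$ be regular and $g=\operatorname{sgn}(u\cdot x-\vartheta)\in\mathcal T$. If $u$ is not aligned with $\ell$, then $|\langle\phi,g\rangle|=O(L^2K^{-1/2}\Delta)$.

*Proof:* Let $R$ consist of the $\lceil K/8\rceil$ indices in $S$ with the smallest $|u_k|$, and put $\mu=\max_{k\in R}|u_k|$. For each $s$ with $1\le|s|\le K^{50}$, at least half of $R$ satisfies $\operatorname{dist}(sw_k,\pi\mathbb Z)\ge\rho$. By Hoeffding's inequality, a random $L$-subset of $R$ contains at least $L/4$ such indices, except with probability $e^{-L/8}$. A union bound over a grid of step $\rho/2$ gives a set $J\subseteq R$ of size $L$ with
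$$\prod_{k\in J}|\cos sw_k|\le e^{-\Omega(L)}\qquad(1\le|s|\le K^{50}).\tag{6}$$

Let $\psi_1(t)=\psi_0(t)(1-\chi(Kt/\delta))$. By (2) and (3), $\mathbb E_x|\phi-\psi_1(\ell)|=O(K^{-1/2}\Delta)$, so it suffices to bound $\langle\psi_1(\ell),g\rangle$.

Both $\psi_1$ and $|\psi_1|$ are smooth, and their second derivatives have $L^1$ norm $O(K^{20})$. Their Fourier transforms are thus $O(K^{20}/s^2)$. On $[-1,1]$ the transforms are $O(\delta^{3/2})$ and $O(\delta^{1/2})$, respectively. Fix all variables outside $J$, and let $\mathbb E_J$ average over the remaining ones. Fourier inversion and (6) give
$$|\mathbb E_J\psi_1(\ell)|=O(\delta^{3/2}),\qquad\mathbb E_J|\psi_1(\ell)|=O(\delta^{1/2}).$$
If $g$ is constant on this subcube, or $\psi_1(\ell)$ vanishes on it, then $\mathbb E_J[g\psi_1(\ell)]=O(\delta^{3/2})$. Otherwise this average is $O(\delta^{1/2})$, we have $\mu>0$, and every point of the subcube satisfies
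$$|\ell(x)|\le3L,\qquad|u\cdot x-\vartheta|\le2L\mu.\tag{7}$$

The vectors $(w_k,u_k/\mu)/\rho$, $k\in S$, satisfy the hypothesis of (F4). If not, some unit vector $e$ has $|e_1w_k+e_2u_k/\mu|<\rho$ for more than $7K/8$ indices. One of these indices has $|u_k|\ge\mu$, which gives $|e_2|<|e_1|+\rho$ and hence $|e_1|>1/2$. Dividing by $e_1$ shows that $u$ is aligned with $\ell$, a contradiction.

Condition on the variables outside $S$, and cover the rescaled rectangle (7) by $O(L^2)$ unit disks. By (F4), the event (7) has probability $O(L^2/K)$. Thus $|\langle\psi_1(\ell),g\rangle|=O(\delta^{3/2}+\delta^{1/2}L^2/K)$, as required. ■

### Proof of Theorem 7

*Proof:* Let $\phi_j$ be the test function of $\ell_j$, and put $A_j=\langle\phi_j,f_j\rangle$. We construct $\Phi$ as a linear combination of the $\phi_j$. Permuting the variables outside $U$ does not change inner products with these functions. We may therefore assume that $n\le(m+1)K$, so that $|\mathcal T|\le2^{2K^2}$ by (F2). Put $\gamma_0=2^{-K}(Kt_0)^{-1/2}$.

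*Step 1: With probability $1-2^{-\Omega(K)}$, the following five events all hold.*

**(E1)** All $\ell_j$ are regular, $|w_{jk}|>8t_0$ for all $j$ and $k\in S_j$, and no vector with at most $K$ nonzero entries is aligned with two of the forms.

The failure probability is $O(mK2^{-2K}+mKt_0+m^22^{-3K})$.

**(E2)** For all $i\ne j$, $\ \|\phi_j\mathbf 1\{|\ell_i|\le K\delta\}\|\le K^{-4}$.

Condition on a regular $\ell_i$, and let $H$ be this indicator. Then $\mathbb E_xH=O(\sqrt K\delta)$ by (2). Lemma 12 gives $\mathbb E_x[H\kappa_{[-2t,2t]}(\ell_j)]=O(K^{3/2}\delta)$ at all scales, except with probability $O(K2^{-3K})$. By (3) and (4), $\|\phi_jH\|^2=O(K^{5/2}\delta)$, which suffices. Take a union bound over the pairs.

**(E3)** For all $i\ne j$, $\ X_{ij}:=\mathbb E_x[|\phi_j|\mathbf 1\{|\ell_i|\le Kt_0\}]\le K^{-3}\gamma_0$.

By (F1), (3), and the Cauchy–Schwarz inequality, $\mathbf E|\phi_j(x)\phi_j(x')|=O(K)$ for all $x,x'$. Independence of the two forms and (F1) then give
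$$\mathbf EX_{ij}^2=O(K)\big((Kt_0)^2+2^{-K}Kt_0\big)=O(K^3t_0^2).$$
By Markov's inequality, the total failure probability is at most $K^{O(1)}m^24^Kt_0^3\le K^{O(1)}2^{-\varepsilon K/2}$.

**(E4)** For all $i$, all $g\in\mathcal T$, all nonzero $h\in\{g,f_i-g\}$, and all $\Lambda\ge2^{-3\varepsilon K/4}\|h\|$,
$$\sum_{j\ne i}\min\{|\langle\phi_j,h\rangle|,\Lambda\}\le3K^2\Lambda.$$

It suffices to treat the smallest $\Lambda$. Given $\ell_i$, the summands divided by $\Lambda$ are independent variables $Z_j\in[0,1]$. By Lemma 16 their means sum to $O(\sqrt K2^{-\varepsilon K/4})\le1$. Hence $\mathbf E\exp(\sum Z_j)\le e^2$, and the inequality fails with probability at most $e^{2-3K^2}$. There are at most $2m2^{2K^2}$ cases.

**(E5)** For every $g\in\mathcal T$, fewer than $L$ indices $j$ satisfy $|\langle\phi_j,g\rangle|>K^{-10}$.

Fix $L$ indices. After permuting variables that occur in none of their input sets, $g$ has its inputs in a fixed set of at most $(L+1)K$ variables. By (F2), it is then within $K^{-11}$ of a member of a fixed family of $2^{O(K\log K)}$ functions. Under (E1), the bound (5) shows that if all $L$ correlations of $g$ exceed $K^{-10}$ in modulus, those of this member exceed $K^{-10}/2$. By Lemma 16 and independence, the probability of this for some indices and some member is at most
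$$m^L\,2^{O(K\log K)}\big(O(K^{21}2^{-K})\big)^L\le2^{-K}.$$

From now on, assume (E1)–(E5). In particular, $A_j=\Theta(\Delta)$.

*Step 2: For every $g\in\mathcal T$, there is an index $i$ such that*
$$\sum_{j\ne i}|\langle\phi_j,g\rangle|=o(\Delta).\tag{8}$$

Fix a representation of $g$. Let $i$ be the index of the form with which its coefficient vector is aligned, or any index if there is none. By (E5) and Lemma 17, the terms exceeding $K^{-10}$ sum to $O(L^3K^{-1/2}\Delta)$. By (E4), the other terms sum to at most $3K^{-8}$. This proves (8), uniformly in $g$.

*Step 3: For every $i$ and every $g\in\mathcal T\setminus\{f_i\}$, the difference $h=f_i-g$ satisfies either*
$$\langle\phi_i,h\rangle=\Omega(\Delta)\tag{9}$$
*or*
$$\langle\phi_i,h\rangle\ge\gamma_0\quad\text{and}\quad\sum_{j\ne i}|\langle\phi_j,h\rangle|=o(\langle\phi_i,h\rangle).\tag{10}$$

Let $\tau$ be the tilt of a representation of $g$ relative to $\ell_i$, and let $D$ be the support of $h$. Since $h=2f_i$ on $D$, (3) gives
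$$\langle\phi_i,h\rangle=2\,\mathbb E_x[|\psi_0(\ell_i)|\mathbf 1_D]+O(K^{-16})\,\mathbb P_x(D).\tag{11}$$
There are three cases.

1) $\tau\ge8\delta$. Lemma 15 with $t=\delta$, together with (11), gives (9).

2) $8t_0\le\tau<8\delta$. By Lemma 15 and (2), $|\ell_i|\le K\delta$ on $D$ and $\mathbb P_x(D)=O(\tau)$. Applying Lemma 15 at the largest scale $t\le\tau/8$, we obtain $\langle\phi_i,h\rangle=\Omega(\sqrt{\tau/K})$, which exceeds $\gamma_0$. By (E2), $|\langle\phi_j,h\rangle|\le K^{-4}\|h\|$ for each $j\ne i$. By (E4), these terms sum to $O(K^{-2}\sqrt\tau)$. Thus (10) holds.

3) $\tau<8t_0$. The coefficient vector of $g$ is a positive multiple of $w_i+\tau v$ with $|v|\le1$. By (E1), it is nonzero throughout $S_i$. Hence $g$ has no other inputs, and $\mathbb P_x(D)\ge2^{-K}$. On $D$ we have $|\ell_i|\le Kt_0$, so (11) gives $\langle\phi_i,h\rangle\ge\gamma_0$. By (E3), $|\langle\phi_j,h\rangle|\le\Lambda:=2K^{-3}\gamma_0$ for each $j\neq i$. By (2), $\|h\|=O(\sqrt{Kt_0})$, so $\Lambda/\|h\|\ge K^{-O(1)}2^{-\varepsilon K/2}$. Therefore (E4) applies and bounds the sum by $6\gamma_0/K$. Again (10) holds.

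*Step 4: Construction of $\Phi$.*

For $g=f_i$, the index in (8) must be $i$, because $A_i=\Theta(\Delta)$. Thus the matrix $M_{ij}=\langle\phi_j,f_i\rangle/A_j$ has unit diagonal, and the other entries of each row have absolute sum $o(1)$. For every $\xi$, the system $M\beta=\xi$ therefore has a solution with $\max_j|\beta_j-\xi_j|=o(1)$. Define
$$\Phi=\sum_j\beta_j\phi_j/A_j.$$
Property 1) holds by construction. Each $\phi_j$ depends on $K$ variables, so its absolute coefficients sum to at most $2^{K/2}\|\phi_j\|$. Those of $\Phi$ sum to at most $K^{O(1)}m2^{K/2}\le W$, which is property 3).

For property 2), let $g\notin\{\xi_1f_1,\dots,\xi_mf_m\}$. Take $i$ from Step 2, and apply Step 3 to $h=f_i-\xi_ig$. If (9) holds, then by (8),
$$\langle\Phi,g\rangle=|\beta_i|\big(1-\langle\phi_i,h\rangle/A_i\big)+o(1)\le1-\Omega(1).$$
If (10) holds, then
$$1-\langle\Phi,g\rangle=\xi_i\langle\Phi,h\rangle\ge(1-o(1))\frac{\langle\phi_i,h\rangle}{A_i}=\Omega(\gamma_0/\Delta).$$
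This is at least $\gamma$, since $\gamma_0=\Theta(\gamma/\sqrt K)$. ■

### Proof of Theorem 9

*Proof:* We work on the cube of the $K$ common inputs. Put $M=\lfloor K^22^{K/2}/2\rfloor$, and use only the first $2M$ functions. Almost surely, the values of each $\ell_j$ are distinct and nonzero. Let $x_j^+$ be the point where $\ell_j$ takes its least positive value, and $x_j^-$ the point where it takes its greatest negative value, when these exist. Reversing $f_j$ at either point amounts to moving its threshold.

Let $\bar\ell_j=\mathbf E\ell_j$. Since $\mathbb E_x\bar\ell_j^2\le(1+B^2)K$, the set $G_j=\{x:\bar\ell_j(x)^2\le4(1+B^2)K\}$ contains at least $3/4$ of the cube. The difference $\ell_j(x)-\bar\ell_j(x)$ is a sum of $K+1$ independent variables, each uniform on $[-\sigma/2,\sigma/2]$. After normalization, its density converges uniformly to the normal density [22, Sec. XV.5]. Thus, for $x\in G_j$, the density of $\ell_j(x)$ is $\Omega(K^{-1/2})$ on $[-1,1]$.

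If $x$ is the only point with $\ell_j(x)\in(0,t)$, then $x_j^+=x$. Hence (F1) gives, for $x\in G_j$ and $0<t\le1$,
$$\mathbf P(x_j^+=x)\ge\Omega(t/\sqrt K)-O(2^Kt^2).$$
The same holds for $x_j^-$. Taking $t$ to be a small constant multiple of $2^{-K}/\sqrt K$, we obtain
$$\mathbf P(x_j^\pm=x)=\Omega(2^{-K}/K)\qquad(x\in G_j).\tag{12}$$

Let $G$ be the set of points that lie in at least half of $G_{M+1},\dots,G_{2M}$. By Markov's inequality, $G$ contains at least half of the cube, so $|G\cap G_i|\ge2^K/4$ for all $i$. Reveal $x_1^+,\dots,x_M^+$ in turn. Since $M\le2^K/8$, each is a new point of $G$ with conditional probability $\Omega(1/K)$, by (12). By the Chernoff bound, they include a set $A$ of $\Omega(M/K)$ points of $G$, except with probability $e^{-\Omega(M/K)}$.

Given $A$, the events $x_j^-\in A$ for $M<j\le2M$ are independent. By (12), their probabilities sum to $\Omega(M^22^{-K}/K^2)=\Omega(K^2)$. So, except with probability $e^{-\Omega(K^2)}$, we have $x_i^+=x_j^-$ for some $i\le M<j$. Reversing $f_i$ and $f_j$ at this point gives threshold functions $g$ and $g'$ with $g+g'=f_i+f_j$ and $g\ne f_i$.

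It remains to exclude $g=f_j$. Except with probability $2^{-\Omega(K)}$, all $2M$ forms are regular and every pair satisfies part 3) of Lemma 13. If $f_j$ differed from $f_i$ at only one point, Lemma 15 would show that $\ell_j$ has tilt less than $8t_0$ relative to $\ell_i$. Then $w_j$ would be aligned with both forms, which is excluded. ■

### Proof of Theorem 10

*Proof:* We prove part 2), working on the cube of the common inputs. Call a point *essential* if reversing $f_1$ there gives a threshold function. The parameter vectors that represent $f_1$ form the interior of a pointed polyhedral cone in $\mathbb R^{K+1}$. Its facets correspond to distinct essential points, so there are at least $K+1$ of these (see also [23]).

Fix an integer $r$ and a small $\beta>0$. Choose the constant $\varepsilon$ in the definition of $t_0$ so that $2^\varepsilon e^{-\beta^2/2}<1$. If $\ell_1$ is regular, Lemma 15 shows that $|\ell_1|\le Kt_0$ at every essential point. By (F1) and Hoeffding's inequality, the expected number of pairs $x\ne x'$ with $|\ell_1(x)|,|\ell_1(x')|\le Kt_0$ and $|x\cdot x'|>\beta K$ is
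$$O(4^Ke^{-\beta^2K/2}K^2t_0^2)=o(1).$$

Condition on a regular $\ell_1$ with no such pair, and choose $r$ essential points. By the multivariate central limit theorem, the normalized values of $\ell_2$ at these points are asymptotically centered Gaussian, with correlations at most $\beta+o(1)$ in modulus. The same holds independently for $\ell_3$. If $\beta$ is small in terms of $r$, then for large $K$ the probability that $f_2=f_3$ at all $r$ points is at most $2^{1-r}$.

Since $r$ is arbitrary, with probability $1-o(1)$ some essential point $x$ has $f_2(x)\ne f_3(x)$. Reversing $f_1$ at $x$ changes none of the sets of outcomes. By Theorem 6, the $f_j$ are distinct with probability $1-o(1)$, in which case the new set of functions does not contain $f_1$. ■

### Proof of Theorem 11

*Proof:* We first show that, with probability $1-2^{-\Omega(K)}$,
$$|\langle p,x_k\rangle|>\zeta2^{-K}\qquad\text{for all }k\in U.\tag{13}$$
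Fix $k\in S_j$. The form $\ell'=\ell_j-w_{jk}x_k$ is a perturbed form with $K-1$ inputs, with $2B$ in place of $B$. Partition $[-1,1]$ into intervals of length $t_0$, and apply Lemma 14 to each with $\lambda=\varepsilon/4$. Except with probability $O(2^{-K})$, the value $\ell'(x)$ lies in the interior of each interval for a fraction $\Omega(t_0/\sqrt K)>2^{-K}$ of the assignments.

Now fix all parameters except $w_{jk}$. Raising $w_{jk}$ from $a$ to $b$ increases $\langle f_j,x_k\rangle$ by at least $\mathbb P_x(a<\ell'<b)$. If $b-a\ge2t_0$, this increases $\langle p,x_k\rangle$ by more than $3\zeta2^{-K}$. Hence the values of $w_{jk}$ that violate (13) for this $k$ lie in an interval of length $2t_0$. A union bound over at most $mK$ variables proves (13).

Assume (13) and the property in Theorem 7. By Hoeffding's inequality, $O(\eta^{-2}(K+\alpha)\log n)$ samples ensure, with probability at least $1-n^{-\alpha}$, that $|\tilde p(R)-\langle p,x^R\rangle|\le\eta$ whenever $|R|\le K$. Then $\tilde U=U$, and the true selection probabilities are feasible for the linear program.

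Let $\nu$ be any feasible solution, let $q=\sum_g\nu_gg$, and let $\nu^*$ be the mass of $\nu$ outside $F$. Every polynomial $\Phi$ in Theorem 7 satisfies $|\langle\Phi,q-p\rangle|\le2\eta W$. Taking $\xi=(1,\dots,1)$ gives
$$\nu^*\le2\eta W/\gamma=\zeta/3.$$
Next take $\xi_j$ to be the sign of $\nu_{f_j}-c_j$. Since $|\langle\Phi,g\rangle|\le1$ on $\mathcal T$,
$$\sum_j|\nu_{f_j}-c_j|\le2\eta W+\nu^*\le2\zeta/3.$$
As $c_j\ge3\zeta$, the algorithm outputs exactly the $f_j$, with the stated accuracy.

The first step takes $O(nN)$ time. Since $|U|\le2^K$, the linear program has $2^{O(K^2)}$ variables and constraints. The threshold functions on each set of $K$ inputs can be listed in time $2^{O(K^2)}$, by extending partial truth tables one point at a time and testing linear separability. The program can therefore be built and solved in time $2^{O(K^2)}N$. ■

## REFERENCES

[1] S. A. Kauffman, "Metabolic stability and epigenesis in randomly constructed genetic nets," *J. Theor. Biol.*, vol. 22, pp. 437–467, 1969.

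[2] M. Anthony, *Discrete Mathematics of Neural Networks: Selected Topics*. Philadelphia, PA, USA: SIAM, 2001.

[3] T. Akutsu, S. Miyano, and S. Kuhara, "Identification of genetic networks from a small number of gene expression patterns under the Boolean network model," in *Proc. Pacific Symp. Biocomput.*, 1999, pp. 17–28.

[4] I. Shmulevich, E. R. Dougherty, S. Kim, and W. Zhang, "Probabilistic Boolean networks: A rule-based uncertainty model for gene regulatory networks," *Bioinformatics*, vol. 18, pp. 261–274, 2002.

[5] X. Cheng, T. Mori, Y. Qiu, W.-K. Ching, and T. Akutsu, "Exact identification of the structure of a probabilistic Boolean network from samples," *IEEE/ACM Trans. Comput. Biol. Bioinf.*, vol. 13, pp. 1107–1116, 2016.

[6] A. A. Melkman, X. Cheng, W.-K. Ching, and T. Akutsu, "Identifying a probabilistic Boolean threshold network from samples," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, pp. 869–881, 2018.

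[7] T. Akutsu and A. A. Melkman, "Identification of the structure of a probabilistic Boolean network from samples including frequencies of outcomes," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, pp. 2383–2396, 2019.

[8] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Netw.*, vol. 5, pp. 589–593, 1992.

[9] A. Chen, A. De, and A. Vijayaraghavan, "Algorithms for learning a mixture of linear classifiers," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2022.

[10] I. Diakonikolas, D. M. Kane, and Y. Sun, "SQ lower bounds for learning mixtures of linear classifiers," arXiv:2310.11876, 2023.

[11] S. Akiyama and T. Suzuki, "On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[12] A. R. Klivans, R. O'Donnell, and R. A. Servedio, "Learning intersections and thresholds of halfspaces," *J. Comput. Syst. Sci.*, vol. 68, pp. 808–840, 2004.

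[13] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

[14] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, pp. 385–463, 2004.

[15] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, pp. 1341–1344, 2004.

[16] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, pp. 906–956, 2014.

[17] C. Borgs, J. Chayes, and B. Pittel, "Phase transition and finite-size scaling for the integer partitioning problem," *Random Struct. Algorithms*, vol. 19, pp. 247–288, 2001.

[18] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, vol. 69, pp. 217–232, 1995.

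[19] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, pp. 898–902, 1945.

[20] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *J. Combin. Theory A*, vol. 47, pp. 124–133, 1988.

[21] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, pp. 197–211, 1977.

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. New York, NY, USA: Wiley, 1971.

[23] M. Anthony, G. Brightwell, and J. Shawe-Taylor, "On specifying Boolean functions by labelled examples," *Discrete Appl. Math.*, vol. 61, pp. 1–25, 1995.
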